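# Stability of the optimal filter on algebraic matrix Lie groups with nondegenerate process noise, with applications to inertial navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrau and Bonnabel gave a stochastic framework for invariant systems on Lie groups and analyzed a class of suboptimal filters within it. This paper treats the optimal filter. The state evolves in a connected matrix group, driven by i.i.d. increments whose density is bounded, is locally bounded away from zero, and has a logarithmic moment. The output is equivariant, and its noise has an arbitrary law. We prove that the asymptotic distance between two filters equals the distance between their posterior laws for one finite-dimensional variable, the Lyapunov flag of the trajectory. When the group and the output are semi-algebraic, we obtain two necessary and sufficient tests on the unobservable subgroup $U$. The filter forgets its prior in total variation if and only if the top Lyapunov exponent on the Lie algebra of $U$ is nonpositive. The posterior, recentered at the true state, reaches a steady state if and only if $U$ is compact modulo its unipotent radical and the exponent on that radical is negative. Neither test involves the size of the observation noise. For bias-free inertial navigation with nondegenerate process noise, forgetting holds for every semi-algebraic equivariant sensor and every bounded input sequence.

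## 1 Introduction

The optimal filter is the conditional law of the state of a noisy system given its past outputs. For linear Gaussian systems with nondegenerate process noise, its long-time behavior is decided by linear algebra. The Kalman covariance converges exactly when the system is detectable, that is, when the unobservable modes are stable. The filter then forgets its initialization, even a non-Gaussian one [27]. The test requires no knowledge of the filter itself and no information on the accuracy of the sensors.

In navigation the state belongs to a Lie group. Barrau and Bonnabel [4] formulated the filtering problem for invariant systems on such groups, and asked three things of a filter: that it forget its prior, that it describe its own uncertainty, and that it be efficient. They introduced intrinsic filters, whose invariant error is a Markov chain. They proved that this chain converges in law if it is confined to a compact set and the noise-free filter converges almost globally. They explicitly left the optimal filter aside. Their later theory of the invariant extended Kalman filter [5] gives local stability under conditions on the linearized system.

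This leaves open the question that detectability answers in the linear case. For which systems on a Lie group can any filter have a stationary error, and for which does the best filter forget its prior? We answer both questions for time-invariant systems on connected algebraic matrix groups, with semi-algebraic equivariant outputs and nondegenerate process noise having a logarithmic moment. The two answers differ, and neither can be read off the linearized system.

The stability of nonlinear filters has been studied under mixing or ergodicity of the signal [2, 20]. These hypotheses fail for a random walk on a noncompact group. For non-ergodic signals there are sufficient conditions: small observation noise [9], a likelihood that localizes the state [17], or uniform observability [19]. Van Handel characterized stability by detectability for finite state spaces [18], and asked for an extension of detectability to general models [19, Remark 3.8]. A recent account [21] notes that stability under detectability is known only in the finite and linear Gaussian settings; see [26] for rates in the latter. To our knowledge, the tests below are the first explicit necessary and sufficient ones on noncompact, noncommutative Lie groups.

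Our methods come largely from random walks on groups. Without a sensor, Theorem 1 reduces to a description of the Poisson boundary of the kind due to Furstenberg, Azencott and Raugi [14, 3, 29]. Its proof adapts the entropy method [24, 10] and Kaimanovich's ray approximation [23, 13] to a walk conditioned on noisy outputs. We also exchange pieces of two copies of a path, as Karlin and McGregor did [25]; two-copy arguments for filters appear in [11, 17]. The proof of Theorem 4 uses periods of harmonic functions [3] and a passage to a quotient in the spirit of [1].

The paper is organized as follows. Section 2 gives the model and its assumptions. Section 3 identifies what the optimal filter remembers, for any equivariant sensor. Section 4 states the two tests for semi-algebraic systems and applies them to examples. Section 5 extends forgetting to time-varying inputs for a class of groups that includes those of inertial navigation. The longer proofs are in the Appendix.

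## 2 Problem setting

### 2.1 Considered model

Let $G$ be a closed connected subgroup of $GL_d(\mathbb R)$, with identity $I_d$. Densities on $G$ refer to left Haar measure. Let $F$ be an invertible matrix with $FGF^{-1}=G$, and put $\Phi(g)=FgF^{-1}$. The group acts continuously on an output space $\mathsf Y$, a Borel subset of a Euclidean space. The system is

$$X_n=\Phi(X_{n-1})\,\xi_n,\qquad Y_n=X_nV_n,\qquad n\ge1. \tag{1}$$

The variables $X_0,\xi_1,V_1,\xi_2,V_2,\dots$ are independent. The $V_n\in\mathsf Y$ have a common law, which is arbitrary: it may be singular, or have no moments. We write $\zeta_n=(\xi_n,V_n)$ and $|g|=\max(\|g\|,\|g^{-1}\|)$, where $\|\cdot\|$ is the operator norm.

**Assumption 1 (nondegenerate process noise).** The $\xi_n$ have a common bounded density $q$, which is bounded away from zero on every compact set, and $\mathbb E\log|\xi_1|<\infty$.

The increments of a nondegenerate Brownian motion with constant drift on $G$ satisfy this assumption. From Section 4 on, we also use the following one.

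**Assumption 2 (algebraic model).** The group $G$, the space $\mathsf Y$ and the graph of the action are semi-algebraic, that is, described by finitely many polynomial equalities and inequalities.

**Remark 1.** Known inputs on the left cost nothing. Suppose $X_n=\Omega_n\Phi(X_{n-1})\xi_n$. Put $c_0=I_d$ and $c_n=\Omega_n\Phi(c_{n-1})$. Then $(c_n^{-1}X_n,c_n^{-1}Y_n)$ satisfies (1). All our results therefore hold for arbitrary inputs $\Omega_n\in G$.

### 2.2 Examples

**Invariant systems.** The model of [4] with constant left input is $\chi_{n+1}=\Upsilon W_n\chi_n\Omega_n$, with an equivariant output such as $\chi_n^{-1}(b+\text{noise})$. Taking $X_n=\chi_n^{-1}$ and using Remark 1 gives (1) with $F=I_d$. The invariant error $\chi_n\hat\chi_n^{-1}$ becomes $X_n^{-1}\hat X_n$.

**Linear systems.** Consider $x_n=Lx_{n-1}+w_n$, $y_n=Hx_n+v_n$, with $L$ invertible. Take for $G$ the translations, written as homogeneous matrices, and take $F=\operatorname{diag}(L,1)$. The translation $x$ acts on outputs by $v\mapsto Hx+v$.

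**Inertial navigation.** The group $SE_2(3)$ consists of triples $(R,v,p)$ of attitude, velocity and position, with product $(RR',v+Rv',p+Rp')$. For a sampling period $\tau>0$, put $\Phi(R,v,p)=(R,v,p+\tau v)$. This is a conjugation in the usual $5\times5$ representation. Bias-free navigation on a flat earth has the form

$$X_n=\Omega\,\Phi(X_{n-1})\,\Upsilon_nW_n, \tag{2}$$

where $\Omega$ accounts for gravity, $\Upsilon_n$ is the integrated inertial reading and $W_n$ is noise; see [5, 6] for this class of dynamics. Position and velocity sensors correspond to the actions $z\mapsto Rz+p$ and $z\mapsto Rz+v$ on $\mathbb R^3$.

### 2.3 The optimal filter

Let $\mathbb P_\nu$ be the law of $(X_n,Y_n)_{n\ge1}$ when $X_0$ has law $\nu$. We write $\mathbb P_x$ when $\nu=\delta_x$, and $\mathbb P$ when $x=I_d$. Put $\mathcal Y_n=\sigma(Y_1,\dots,Y_n)$ and $\mathcal Y=\sigma(Y_1,Y_2,\dots)$. The optimal filter is

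$$\pi_n^\nu=\mathbb P_\nu(X_n\in\cdot\mid\mathcal Y_n),$$

and $\pi_n$ denotes the filter with prior $\delta_{I_d}$. The variable $X_1$ has a positive density under every prior. Hence all the $\mathbb P_\nu$ are equivalent, and $d\mathbb P_\mu/d\mathbb P_\nu$ is a function of $X_1$. In particular, "almost surely" does not depend on the true initial law. For measures, $\|\cdot\|$ is the total variation norm, and $g\pi$ is the left translate of $\pi$ by $g$.

**Definition 1.**

1. The filter *forgets its prior* if $\|\pi_n^\mu-\pi_n^\nu\|\to0$ almost surely, for all priors $\mu,\nu$.
2. The system *admits a bounded error* if, for every $\delta>0$, there are a compact set $C\subset G$ and estimators $\hat X_n=\hat X_n(Y_1,\dots,Y_n)$ such that $\mathbb P(X_n^{-1}\hat X_n\in C)\ge1-\delta$ for all $n$.
3. Extend the i.i.d. noises to $n\in\mathbb Z$. The filter *has a steady state* if there is a stationary sequence of random probability measures $\Theta_n=\Theta(\zeta_n,\zeta_{n-1},\dots)$ such that, for every prior $\nu$ and every true initial state,
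$$\|X_n^{-1}\pi_n^\nu-\Theta_n\|\to0\quad\text{in probability.}$$

Allowing randomized estimators in item 2 changes nothing, since one can fix the best value of the random seed. The measure $X_n^{-1}\pi_n^\nu$ is the invariant error of the whole posterior. For the Kalman filter it records both the estimation error and the covariance.

## 3 The memory of the optimal filter

### 3.1 Preliminary: an unobserved linear mode

Take $x_n=ax_{n-1}+w_n$ on $\mathbb R$, with Gaussian noise and no output. If $|a|<1$, the law of $x_n$ converges. If $|a|=1$, the variance diverges, but the laws issued from two priors still merge in total variation. If $|a|>1$, the variable $a^{-n}x_n$ converges, and the law of its limit carries a permanent trace of the prior. We shall find the same three regimes on groups. The first step is to find the counterpart of this limit.

### 3.2 The Lyapunov flag

The matrices

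$$M_n=X_n^{-1}F^n=(\xi_n^{-1}F)\cdots(\xi_1^{-1}F)X_0^{-1}$$

form a product with i.i.d. factors. We use the multiplicative ergodic theorem in the following form [22]. Under Assumption 1, there are deterministic numbers $\beta_1<\dots<\beta_r$ and a random symmetric positive definite matrix $\Lambda$, with eigenvalues $e^{\beta_i}$ of deterministic multiplicities, such that

$$\log|M_n\Lambda^{-n}|=o(n)\quad\text{almost surely.} \tag{3}$$

The *Lyapunov flag* $\Xi=(\Xi_1\subset\dots\subset\Xi_r)$ is given by

$$\Xi_i=\Big\{z\in\mathbb R^d:\ \limsup_n \tfrac1n\log\|M_nz\|\le\beta_i\Big\}.$$

The space $\Xi_i$ is the sum of the first $i$ eigenspaces of $\Lambda$. For every $n$, the flag is a function of $(X_k)_{k\ge n}$. Replacing $X_0$ by $gX_0$, with the same noises, replaces $\Xi$ by $g\Xi$.

**Theorem 1.** *Under Assumption 1, for all priors $\mu,\nu$, almost surely*

$$\lim_n\|\pi_n^\mu-\pi_n^\nu\|=\big\|\mathbb P_\mu(\Xi\in\cdot\mid\mathcal Y)-\mathbb P_\nu(\Xi\in\cdot\mid\mathcal Y)\big\|.$$

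The filter is infinite-dimensional in general, but two filters can disagree in the long run only about a point of a flag manifold. The proof is in Appendix A.

## 4 Detectability tests

### 4.1 The unobservable subgroup

Let $K$ be the set of elements of $G$ that fix $gv$ for every $g\in G$ and every $v$ in the support of $V_1$. The *unobservable subgroup* is

$$U=\bigcap_{j\in\mathbb Z}\Phi^j(K).$$

It is closed, normal and invariant under $\Phi$. With the same noises, the initial states $I_d$ and $u\in U$ produce the same outputs. If $G$ is transitive on $\mathsf Y$, then $K$ is the kernel of the action, and $U$ does not depend on the law of $V_1$ at all.

Under Assumption 2, the group $U$ is semi-algebraic (see Appendix B.2). We denote by $U^\circ$ its identity component, and by $N$ its unipotent radical, the largest normal subgroup of $U$ consisting of unipotent matrices. Their Lie algebras are $\mathfrak u$ and $\mathfrak n$. Both are invariant under conjugation by $G$ and $F$, and $N=\exp\mathfrak n$ is closed.

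Modulo $U^\circ$, the state can be estimated from a finite window of outputs.

**Proposition 1.** *Under Assumptions 1 and 2, let $\delta>0$. There exist an integer $m$, a Borel map $e:\mathsf Y^m\to G$, a compact set $C\subset G$, and a set $\mathcal K$ of noise windows of probability at least $1-\delta$, such that for every initial state and every $n\ge m$,*

$$(\zeta_{n-m+1},\dots,\zeta_n)\in\mathcal K\ \Longrightarrow\ X_n^{-1}e(Y_{n-m+1},\dots,Y_n)\in CU^\circ.$$

It remains to describe the dynamics inside $U$. Put

$$\alpha_n(g)=\xi_n^{-1}FgF^{-1}\xi_n,\qquad A_n=\alpha_n\circ\dots\circ\alpha_1.$$

If $X_n$ starts from $I_d$, then $A_n(g)=M_ngM_n^{-1}$, and the trajectory started from $g$ with the same noises is $X_nA_n(g)$. For $\mathfrak v=\mathfrak u$ or $\mathfrak n$, define the top Lyapunov exponent

$$\lambda(\mathfrak v)=\lim_n\tfrac1n\log\big\|A_n|_{\mathfrak v}\big\|,$$

with $\lambda(\{0\})=-\infty$. The limit exists almost surely and is deterministic.

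### 4.2 Convergence results

**Theorem 2.** *Under Assumptions 1 and 2, the optimal filter forgets its prior if and only if $\lambda(\mathfrak u)\le0$.*

**Theorem 3.** *Under Assumptions 1 and 2, the following are equivalent.*

- *(a) The system admits a bounded error.*
- *(b) The optimal filter has a steady state.*
- *(c) The group $U/N$ is compact and $\lambda(\mathfrak n)<0$.*

*When they hold, the filter forgets its prior.*

The proofs are in Appendix B. Condition (a) is the version in probability of the confinement assumed in [4]. When (c) fails, no filter, intrinsic or not, has an invariant error that converges in distribution under $\mathbb P$. When it holds, there is a benchmark for efficiency.

**Corollary 1.** *Assume Assumptions 1 and 2 and condition (c). Let $\mathcal L$ be a bounded continuous loss on $G$. The Bayes risk $\inf_{\hat X_n}\mathbb E_\nu\mathcal L(X_n^{-1}\hat X_n)$ converges to a limit that depends neither on $\nu$ nor on the inputs $\Omega_n$. If $\hat X_n$ is drawn from $\pi_n^\nu$, the law of its invariant error converges in total variation to $\mathbb E\Theta_0$.*

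*Proof.* The functional $\varrho(\pi)=\inf_g\int\mathcal L(x^{-1}g)\,\pi(dx)$ is invariant under left translations and Lipschitz in total variation. The Bayes risk is $\mathbb E_\nu\varrho(X_n^{-1}\pi_n^\nu)$, which tends to $\mathbb E\varrho(\Theta_0)$. The error of a posterior draw has law $\mathbb E(X_n^{-1}\pi_n^\nu)$. ∎

**Remark 2.** Assumption 2 cannot be dropped. Take $x_n=2x_{n-1}+w_n$ and $y_n=x_n+v_n \bmod 1$. Then $U=\bigcap_j2^j\mathbb Z=\{0\}$. The initial states $0$ and $1$ give the same outputs, but different laws for $\lim2^{-n}x_n$. The filter does not forget.

### 4.3 Application to the classical groups

In these examples the process noise satisfies Assumption 1.

**Linear systems.** Here $U=N$ is the unobservable subspace of $(L,H)$. The filter has a steady state exactly when all unobservable eigenvalues have modulus less than $1$. It forgets exactly when they have modulus at most $1$. Neither noise needs to be Gaussian.

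**Attitude, velocity and position.** On $SO(3)$, condition (c) always holds. It also holds for attitude and velocity on $SE(3)$ with a velocity sensor, since the action on $\mathbb R^3$ is faithful and transitive.

Now take (2) with constant $\Upsilon_n$. For a position sensor, $K=\{(I_3,v,0)\}$ and $U$ is trivial, so there is a steady state. For a velocity sensor, $U=N=\{(I_3,0,p)\}$, on which $A_n$ acts by rotations. The exponent is zero. The filter forgets its prior although no estimator has a bounded error.

**Similarities.** Let $(s,R,t)\in Sim(3)$ act by $z\mapsto sRz$, with $F=I_d$ and $V_1$ not almost surely zero. Then $U=N$ consists of the translations, and $\lambda(\mathfrak u)=-\mathbb E\log s(\xi_1)$. All three regimes occur, according to the sign of the mean logarithmic scale increment.

**Two departures from the linearized test.** Take $F=I_d$. First let $SL(3)$ act on bearings by $z\mapsto gz/\|gz\|$, and observe a single bearing. The noise-free system with $\xi_n=I_d$ leaves a noncompact six-dimensional stabilizer unobserved. Nevertheless $U$ is trivial, so the noisy system has a steady state.

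Next let $(S,t)\in SL(2)\ltimes\mathbb R^2$ act by $z\mapsto Sz$, with $V_1$ not almost surely zero. Then $U$ consists of the translations, which are neutral modes of the linearization at $\xi_n=I_d$. But $A_n$ acts on them by $(S_1\cdots S_n)^{-1}$, and Furstenberg's theorem [15] gives $\lambda(\mathfrak u)>0$. Forgetting fails, however small the process noise.

## 5 Time-varying inputs

### 5.1 A forgetting result

In (2), the inertial readings vary with time, so the increments are not identically distributed. We replace Assumption 1 by a weaker one.

**Assumption 1 bis.** The $\xi_n$ have densities $q_n$ that form a relatively compact subset of $L^1(G)$, and $\inf_n\inf_Cq_n>0$ for every compact set $C$.

**Theorem 4.** *Assume Assumptions 1 bis and 2. Suppose there are subspaces $0=\mathfrak u_0\subset\dots\subset\mathfrak u_s=\mathfrak u$, invariant under conjugation by $G$ and $F$, such that these conjugations preserve a norm on each quotient $\mathfrak u_{i+1}/\mathfrak u_i$. Then the optimal filter forgets its prior.*

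The proof, in Appendix C, uses neither stationarity nor moments.

### 5.2 Application to inertial navigation

**Corollary 2.** *Consider (2). Suppose the known inputs $\Upsilon_n$ stay in a compact set, and the $W_n$ are i.i.d. with a density on $SE_2(3)$ that is locally bounded away from zero. Then, for every semi-algebraic equivariant output and every law of $V_1$, the optimal filter forgets its prior.*

*Proof.* Continuity of translations in $L^1$ gives Assumption 1 bis. In the Lie algebra, consider the chain formed by the position translations, all translations, and the whole algebra. On each quotient, $G$ acts by rotations and $\Phi$ acts trivially. Intersect this chain with $\mathfrak u$ and apply Theorem 4. ∎

## 6 Conclusion

For time-invariant algebraic systems with nondegenerate process noise, the unobservable subgroup and its Lyapunov exponents decide whether the optimal filter forgets, and whether any filter can keep a bounded invariant error. The observation noise enters these tests only through its support.

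The results are qualitative and concern a correctly specified model. They do not cover compactly supported process noise. For time-varying increments we have given only a sufficient condition. It would be useful to know the rate of forgetting when $\lambda(\mathfrak u)=0$, and how close the filters of [4] can come to the risk in Corollary 1.

## Appendix A. Proofs of the results of Section 3

Unless a prior is indicated, we work under $\mathbb P$. All $\sigma$-fields are completed. Put

$$\mathcal F_n=\sigma(X_k,Y_k:1\le k\le n),\qquad \mathcal G_n=\sigma(X_k:k\ge n),\qquad \mathcal H=\bigcap_n(\mathcal Y\vee\mathcal G_n).$$

The system *restarted at time $j$* is

$$X_i^{(j)}=\Phi^i(X_j)^{-1}X_{j+i},\qquad Y_i^{(j)}=\Phi^i(X_j)^{-1}Y_{j+i}.$$

It solves (1) from $I_d$ with the noises $\zeta_{j+1},\zeta_{j+2},\dots$ Under Assumption 1 it is a copy of the original system, independent of $\mathcal F_j$, and its flag is $\Xi^{(j)}=M_j\Xi$.

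The first lemma is a standard representation [7, 20].

**Lemma 1.** *Under Assumption 1 bis, let $f=d\mathbb P_\mu/d\mathbb P_\nu$. Almost surely,*

$$\lim_n\|\pi_n^\mu-\pi_n^\nu\|=\frac{\mathbb E_\nu\big(\,|\mathbb E_\nu(f\mid\mathcal H)-\mathbb E_\nu(f\mid\mathcal Y)|\ \big|\ \mathcal Y\big)}{\mathbb E_\nu(f\mid\mathcal Y)}.$$

*In particular, the filter forgets its prior if $\mathcal H=\mathcal Y$.*

*Proof.* For every integrable $\mathcal F_n$-measurable $f$, the Markov property gives

$$\mathbb E_\nu(f\mid\mathcal Y_n,X_n)=\mathbb E_\nu(f\mid\mathcal Y\vee\mathcal G_n). \tag{4}$$

By Bayes' formula,

$$\mathbb E_\nu(f\mid\mathcal Y_n)\,\|\pi_n^\mu-\pi_n^\nu\|=\mathbb E_\nu\big(\,|\mathbb E_\nu(f\mid\mathcal Y\vee\mathcal G_n)-\mathbb E_\nu(f\mid\mathcal Y_n)|\ \big|\ \mathcal Y_n\big).$$

For bounded $f$, the right side converges to the stated numerator, by forward and backward martingale convergence and Hunt's lemma. In general, replacing $f$ by $\min(f,c)$ changes the right side by at most $2\mathbb E_\nu((f-c)^+\mid\mathcal Y_n)$. Let $n\to\infty$ and then $c\to\infty$. Finally, $\mathbb E_\nu(f\mid\mathcal Y_n)\to\mathbb E_\nu(f\mid\mathcal Y)>0$. ∎

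In the rest of this appendix, Assumption 1 holds.

**Lemma 2.** *Let $X'$ be a copy of the path $X$, conditionally independent of $X$ given $\Xi$. Then $\mathbb E\log|X_n^{-1}X_n'|=o(n)$.*

*Proof.* The matrices $\Lambda$ and $\Lambda'$ have the same eigenvalues and the same flag. An eigenvector $z$ of $\Lambda'$ for $e^{\beta_i}$ lies in $\Xi_i$, so $\|\Lambda^n\Lambda'^{-n}z\|\le\|z\|$. By symmetry, $|\Lambda^n\Lambda'^{-n}|$ is bounded. Now

$$X_n^{-1}X_n'=(M_n\Lambda^{-n})(\Lambda^n\Lambda'^{-n})(M_n'\Lambda'^{-n})^{-1},$$

so (3) gives $n^{-1}\log|X_n^{-1}X_n'|\to0$ almost surely. These nonnegative variables are dominated by the uniformly integrable averages $n^{-1}\sum_{j\le n}(\log|\xi_j^{-1}F|+\log|\xi_j'^{-1}F|)$. ∎

**Lemma 3.** $\mathcal H=\mathcal Y\vee\sigma(\Xi)$.

*Proof.* We write $\mathbf I$ for mutual information [28], $\operatorname{Ent}$ for entropy relative to left Haar measure, and $X_{1:k}=(X_1,\dots,X_k)$.

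*Step 1: a reference density.* The set $\{g\in G:|g|\le t\}$ is covered by $O(t^{2d^2})$ balls of radius $1/(2t)$ centered at points $g_i$ of this set. If $g$ lies in the ball around $g_i$, then $\|g_i^{-1}g-I_d\|\le1/2$. The set therefore has Haar measure $O(t^{2d^2})$. Hence $e^{-c_0}|g|^{-c_1}$ is a probability density for suitable constants $c_0,c_1$.

By Gibbs' inequality, $\operatorname{Ent}(X_n)\le c_0+c_1\mathbb E\log|X_n|<\infty$. The density of $X_n$ is at most $\sup q$, so this entropy is finite.

*Step 2: information given the flag.* The Markov property and left invariance give

$$\mathbf I(X_{1:n-1};\mathcal G_n)=\mathbf I(X_{n-1};X_n)=\operatorname{Ent}(X_n)-\operatorname{Ent}(\xi_1).$$

In particular, $\iota=\mathbf I(X_1;\Xi)\le\mathbf I(X_1;\mathcal G_2)$ is finite. The chain rule, applied with the restarted systems, gives $\mathbf I(X_n;\Xi)=\mathbf I(X_{1:n};\Xi)=n\iota$. Since $\Xi$ is $\mathcal G_n$-measurable,

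$$\begin{aligned}\mathbf I(X_{1:n-1};\mathcal G_n\mid\Xi)&=\operatorname{Ent}(X_n)-\operatorname{Ent}(\xi_1)-(n-1)\iota\\&=\operatorname{Ent}(X_n\mid\Xi)+\iota-\operatorname{Ent}(\xi_1).\end{aligned}$$

Take $X'$ as in Lemma 2. Apply Gibbs' inequality given $(\Xi,X_n')$, with the reference density translated by $X_n'$. This gives $\operatorname{Ent}(X_n\mid\Xi)\le c_0+c_1\mathbb E\log|X_n^{-1}X_n'|$. Therefore

$$\mathbf I(X_{1:n-1};\mathcal G_n\mid\Xi)=o(n). \tag{5}$$

*Step 3: adding the outputs.* Put $\mathcal O=\mathcal Y\vee\sigma(\Xi)$, which is contained in $\mathcal H$. The sequence $J_n=\mathbf I(X_1;\mathcal G_n\mid\mathcal O)$ is nonincreasing. The field $\sigma(X_{1:j})\vee\mathcal O$ is generated by $\mathcal F_j$ together with the outputs and the flag of the system restarted at $j$. The chain rule therefore gives

$$\mathbf I(X_{1:k};\mathcal G_n\mid\mathcal O)=J_n+J_{n-1}+\dots+J_{n-k+1},\qquad k<n. \tag{6}$$

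Take $k=n-1$, and move the outputs from the conditioning to the two sides:

$$(n-1)J_n\le\mathbf I\big(X_{1:n-1},(Y_j)_{j<n}\,;\ \mathcal G_n,(Y_j)_{j\ge n}\ \big|\ \Xi\big)=\mathbf I(X_{1:n-1};\mathcal G_n\mid\Xi).$$

The equality holds because each $Y_j$ may be replaced by $V_j$, and the $V_j$ are independent of one another and of $X$. By (5), $J_n\to0$.

Let $B\in\mathcal H$. Letting $n\to\infty$ in (6) shows that $\mathbf I(X_{1:k};\mathbf 1_B\mid\mathcal O)=0$. Thus $\mathbb P(B\mid X_{1:k},\mathcal O)=\mathbb P(B\mid\mathcal O)$ for every $k$. Letting $k\to\infty$ gives $B\in\mathcal O$. ∎

*Proof of Theorem 1.* Insert Lemma 3 in Lemma 1. By Bayes' formula, $\mathbb E_\nu(f\mid\mathcal Y,\Xi)/\mathbb E_\nu(f\mid\mathcal Y)$ is the density of $\mathbb P_\mu(\Xi\in\cdot\mid\mathcal Y)$ with respect to $\mathbb P_\nu(\Xi\in\cdot\mid\mathcal Y)$, evaluated at $\Xi$. ∎

## Appendix B. Proofs of the results of Section 4

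### B.1 An exchange lemma

The next lemma holds for (1) on any Lie group, with any automorphism $\Phi$. We shall also apply it to the quotient system $\bar X_n=X_nU^\circ$, which has the same outputs. Assumption 1 bis passes to this quotient, whose increments have densities $\int_{U^\circ}q_n(xu)\,du$. We replace infinite values, which occur only on a null set, by $1$.

**Lemma 4.** *Suppose Assumption 1 bis holds and the system admits a bounded error. Then*

$$\gamma(l):=\sup_k\ \mathbb E\big\|\mathbb P(X_{k+l}\in\cdot\mid\mathcal F_k\vee\mathcal Y_{k+l})-\pi_{k+l}\big\|\longrightarrow0$$

*as $l\to\infty$, and $\mathcal H=\mathcal Y$.*

*Proof.* Fix $k\ge1$ and $n=k+l$. Let $X'_{1:n}$ be a copy of $X_{1:n}$, conditionally independent given $\mathcal Y_n$. The pair $(X',Y)$ has the same law as $(X,Y)$ up to time $n$. In particular, the noises $\xi_j',V_j'$ computed from it have their original joint law.

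Put $p_j(x,x')=q_j(\Phi(x)^{-1}x')$. For two paths starting at the identity, define

$$a_j=p_j(x_{j-1},x_j)\,p_j(x'_{j-1},x'_j),\qquad b_j=p_j(x_{j-1},x'_j)\,p_j(x'_{j-1},x_j),\qquad t_j=\frac{a_j-b_j}{a_j+b_j}.$$

Let $\kappa_y(dx)=q_1(x)^{-1}\mathbb P(X_1\in dx\mid Y_1=y)$. Then $dx\,\mathbb P(xV_1\in dy)=\kappa_y(dx)\,\mathbb P(Y_1\in dy)$. Given $\mathcal Y_n$, the two paths therefore have law $\prod_ja_j\,d\rho$, where $\rho$ is a multiple of $\bigotimes_j(\kappa_{Y_j}\otimes\kappa_{Y_j})$.

Let $\sigma_j$ exchange $x_i$ and $x_i'$ for all $i<j$. It preserves $\rho$, exchanges $a_j$ and $b_j$, and fixes $a_i,b_i$ for $i\ne j$. For $|\varphi|\le1$, the function $\psi=\varphi(x_k,x_n)-\varphi(x_k',x_n)$ is odd under $\sigma_j$ whenever $k<j\le n$. Hence

$$\int\psi\prod_ja_j\,d\rho=\int\psi\prod_{j\le k}a_j\prod_{j>k}\Big(t_j\,\frac{a_j+b_j}2\Big)\,d\rho.$$

Take absolute values. Each $|t_j|$ is invariant under all the exchanges, so the factors $(a_j+b_j)/2$ can be turned back into $a_j$. The integral is thus at most $2\,\mathbb E(\prod_{j>k}|t_j|\mid\mathcal Y_n)$. Its supremum over $\varphi$ is the distance between the conditional law of $(X_k,X_n)$ and the product of its marginals. By the Markov property,

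$$\mathbb E\big\|\mathbb P(X_n\in\cdot\mid\mathcal F_k\vee\mathcal Y_n)-\pi_n\big\|\le2\,\mathbb E\prod_{j=k+1}^n|t_j|. \tag{7}$$

We next show that $\log(b_j/a_j)$ is tight, uniformly in $j\le n$ and $n$. The exchange $\sigma_j$ gives $\mathbb E(b_j/a_j)=1$, which controls the upper tail. An estimator has the same error law for $X$ and $X'$, so the variables $D_j=X_j^{-1}X_j'$ are uniformly tight. Moreover,

$$a_j=q_j(\xi_j)\,q_j(\xi_j'),\qquad b_j=q_j\big(\Phi(D_{j-1})\xi_j'\big)\,q_j\big(\Phi(D_{j-1})^{-1}\xi_j\big).$$

Relative compactness in $L^1$ makes $\xi_j$ and $q_j(\xi_j)$ uniformly tight. The lower bound on compact sets then controls the lower tail.

So for every $\delta>0$ there is $\theta<1$ with $\mathbb P(|t_j|>\theta)\le\delta$ for all $j,n$. By Markov's inequality, at least half the factors in (7) are at most $\theta$, except with probability $2\delta$. This gives $\gamma(l)\le4\delta+2\theta^{l/2}$, so $\gamma(l)\to0$.

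Finally, let $f$ be bounded and $\mathcal F_k$-measurable. Then

$$\mathbb E\,|\mathbb E(f\mid\mathcal Y_n,X_n)-\mathbb E(f\mid\mathcal Y_n)|\le\gamma(n-k)\sup|f|.$$

By (4), $\mathbb E(f\mid\mathcal H)=\mathbb E(f\mid\mathcal Y)$. Such $f$ are dense in $L^1$, so $\mathcal H=\mathcal Y$. ∎

### B.2 Proof of Proposition 1

We use three facts of semi-algebraic geometry [12]:

- Semi-algebraic subgroups are closed and have finitely many components.
- In a semi-algebraic family, the dimension and the number of components are semi-algebraic functions of the parameter.
- Semi-algebraic equivalence relations have semi-algebraic sets of representatives, and semi-algebraic families of nonempty sets have semi-algebraic selections.

For a semi-algebraic subgroup $\Sigma$ with $c$ components, call $\dim\Sigma+1-1/c$ its *size*. A proper semi-algebraic subgroup of $\Sigma$ has smaller size, and the possible sizes are well ordered. Every intersection of semi-algebraic subgroups is therefore a finite intersection. In particular, $K$ and $U$ are semi-algebraic.

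The group $K_+=\bigcap_{j\ge1}\Phi^j(K)$ is contained in $\Phi(K_+)$, which has the same size. Hence $K_+$ is $\Phi$-invariant, and $K_+=U$.

Let $G$ act on output sequences by $g*(y_j)=(\Phi^j(g)y_j)$. Denote by $X^\circ,Y^\circ$ the run from $I_d$. The run from $x$ with the same noises has outputs $x*Y^\circ$. Let $\Sigma_m$ be the stabilizer of $Y^\circ_{1:m}$, and put $\Sigma=\bigcap_m\Sigma_m$. Almost surely, $\Sigma$ contains $U$ and equals $\Sigma_m$ for large $m$.

*We claim that $\Sigma=U$ almost surely.* Let $\Sigma^{(j)}$ be the same group for the system restarted at $j$. An element $g$ fixes all outputs after time $j$ exactly when $A_j(g)\in\Sigma^{(j)}$. So $A_j(\Sigma)\subset\Sigma^{(j)}$. The sizes of these two groups are bounded and have the same law. Hence $A_j(\Sigma)=\Sigma^{(j)}$ almost surely.

Every $g\in\Sigma$ also fixes the first output, which means $A_1(g)V_1=V_1$. For $j\ge2$, put $Z=X^{(1)}_{j-1}$, so that $A_j(g)=Z^{-1}\Phi^{j-1}(A_1(g))Z$. It follows that almost surely

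$$\Phi^{1-j}(ZhZ^{-1})\,V_1=V_1\qquad\text{for all }h\in\Sigma^{(j)}.$$

Here $\Sigma^{(j)}$, $Z$ and $V_1$ are independent, and $Z$ has full support. Fubini's theorem and continuity give $\Sigma^{(j)}\subset\Phi^{j-1}(K)$ almost surely. Since $\Sigma^{(j)}$ has the law of $\Sigma$, we obtain $\Sigma\subset K_+=U$. This proves the claim.

Choose $m$ with $\mathbb P(\Sigma_m=U)\ge1-\delta/2$. Choose a semi-algebraic map $s:\mathsf Y^m\to G$ such that $s(y)^{-1}*y$ depends only on the orbit of $y$. For $y=x*Y^\circ_{1:m}$ we then have $x^{-1}s(y)\in\Sigma_m\,s(Y^\circ_{1:m})$.

Put $e=\Phi^m\circ s$. Since $X_m=\Phi^m(x)X_m^\circ$, on the event $\Sigma_m=U$ we get

$$X_m^{-1}e(Y_{1:m})\in(X_m^\circ)^{-1}\,e(Y^\circ_{1:m})\,U. \tag{8}$$

The factor in front of $U$ is a Borel function of the noises alone. It lies in a compact set with probability at least $1-\delta/2$. As $U/U^\circ$ is finite, this defines $\mathcal K$ and $C$. The implication holds for every $x$, hence for every later window. ∎

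### B.3 Proof of Theorem 2

Write a matrix $v\in\mathfrak u$ in blocks along the eigenspaces of $\Lambda$. By (3), $A_n(v)=M_nvM_n^{-1}$ has the same exponential growth rate as $\Lambda^nv\Lambda^{-n}$. This rate is the maximum of $\beta_i-\beta_j$ over the nonzero blocks $(i,j)$. It is nonpositive exactly when $v$ maps each $\Xi_i$ into itself. Consequently,

$$\lambda(\mathfrak u)\le0\iff U^\circ\text{ fixes }\Xi\text{ almost surely.} \tag{9}$$

*Sufficiency.* We have $\Xi=F^{-n}X_n\Xi^{(n)}$. The flag $\Xi^{(n)}$ is independent of $\mathcal F_n$ and, by (9), is fixed by $U^\circ$. For any Borel set $B$, the martingale $\mathbb P(\Xi\in B\mid\mathcal F_n)$ is therefore a function of $\bar X_n=X_nU^\circ$. Its limit is $\mathbf 1_{\Xi\in B}$. So $\Xi$ is measurable for the tail $\sigma$-field of $\bar X$.

By Proposition 1, the quotient system admits a bounded error; the finitely many times $n<m$ only enlarge the compact set. By Lemma 4, its tail $\sigma$-field is contained in $\mathcal Y$. Thus $\Xi$ is a function of the outputs, and the limit in Theorem 1 is zero.

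*Necessity.* Suppose the filter forgets. Let $Q(y,\cdot)$ be the conditional law of $\Xi$ given the output sequence $y$, under $\mathbb P$. By Theorem 1, it is also this conditional law under every $\mathbb P_x$. The shifted path $(X_{k+n})_n$ has flag $F^k\Xi$. By the Markov property,

$$\mathbb P(F^k\Xi\in\cdot\mid\mathcal F_k\vee\mathcal Y)=Q\big((Y_{k+n})_{n\ge1},\cdot\big).$$

So $\mathbb P(\Xi\in B\mid\mathcal F_k\vee\mathcal Y)$ is $\mathcal Y$-measurable for every $k$. Letting $k\to\infty$ shows that $\Xi$ is almost surely a function of the outputs. By equivalence of the laws, the same function works under every $\mathbb P_u$.

For $u\in U$, the runs from $I_d$ and $u$ with the same noises have the same outputs, and their flags are $\Xi$ and $u\Xi$. Hence $u\Xi=\Xi$ almost surely. Apply this to a countable dense subset of $U$, and conclude by (9). ∎

### B.4 Proof of Theorem 3

**(a) implies (b).** By Lemmas 4 and 1, the filter forgets. Under $\mathbb P$, write $X_l^{-1}\pi_l=\Psi_l(\zeta_1,\dots,\zeta_l)$. Restarting at $n-l$ gives

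$$X_n^{-1}\,\mathbb P(X_n\in\cdot\mid\mathcal F_{n-l}\vee\mathcal Y_n)=\Psi_l(\zeta_{n-l+1},\dots,\zeta_n).$$

By Lemma 4, for $n>l$,

$$\mathbb E\|\Psi_l(\zeta_{1-l},\dots,\zeta_0)-\Psi_n(\zeta_{1-n},\dots,\zeta_0)\|\le\gamma(l).$$

This Cauchy sequence has a limit $\Theta_0$, whose shifts define $\Theta_n$. If the true initial state is $x$, then $X_n^{-1}\pi_n^{\delta_x}=\Psi_n(\zeta_1,\dots,\zeta_n)$, which is at mean distance at most $\gamma(n)$ from $\Theta_n$. Forgetting extends the convergence to every prior.

**(b) implies (a).** The error of a draw from $\pi_n$ converges in law, so it is tight.

**(b) implies (c).** Let $u\in U$. The trajectories $X_n$ and $X_nA_n(u)$ have the same outputs. Applying (b) to both, with the same prior, gives $\|A_n(u)\Theta_n-\Theta_n\|\to0$ in probability.

Choose a compact set $C$ such that $\Theta_0(C)>3/4$ with positive probability. For large $n$, with positive probability, both $C$ and $A_n(u)^{-1}C$ have $\Theta_n$-measure greater than $1/2$. Then $A_n(u)\in CC^{-1}$. Since $A_n(u)$ is conjugate to $u$, the spectral radius is bounded on $U$. Taking positive and negative powers shows that all eigenvalues of elements of $U$ have modulus $1$.

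The group $U$ has finite index in a real algebraic group, which is the semidirect product of a reductive group and $N$. By the Cartan decomposition, a noncompact real reductive algebraic group contains, in its identity component, a matrix with a real eigenvalue greater than $1$. Hence $U/N$ is compact.

We now prove $\lambda(\mathfrak n)<0$, assuming $\mathfrak n\ne0$. Given $\xi_n$, draw $\xi_n''=\xi_nr_n$ from the conditional law of $\xi_n$ given its class modulo $N$, independently for each $n$. Given $\xi_n$, the variable $r_n$ has a positive density on $N$. Also $\mathbb E\log|r_n|\le2\,\mathbb E\log|\xi_1|$.

The system $X''$ driven by $(\xi_n'',V_n)$ has the same law and the same outputs as $X$. By (a), the variables $D_n=X_n^{-1}X_n''\in N$ are tight. They satisfy $D_n=\alpha_n(D_{n-1})r_n$. The logarithm, which is polynomial on $N$, induces a homomorphism $\varpi$ of $N$ onto $\mathfrak n/[\mathfrak n,\mathfrak n]$. Thus $z_n=\varpi(D_n)$ is tight and satisfies

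$$z_n=\bar\alpha_nz_{n-1}+\varpi(r_n),$$

where $\bar\alpha_n$ is the map induced by $\alpha_n$. The Cesàro averages of the laws of this Feller chain have a limit point, which is an invariant probability.

We use the theorem of Bougerol and Picard [8]. It concerns an affine recursion with i.i.d. coefficient pairs having finite $\log^+$ moments, which preserves no proper affine subspace. If such a recursion has a stationary solution independent of future coefficients, then its top Lyapunov exponent is negative. Here no proper affine subspace is preserved, because $\varpi(r_n)$ has full support given $\bar\alpha_n$. So the exponent on $\mathfrak n/[\mathfrak n,\mathfrak n]$ is negative.

Each quotient of the lower central series of $\mathfrak n$ is an equivariant quotient of a tensor power of $\mathfrak n/[\mathfrak n,\mathfrak n]$, so its exponent is negative too. The top exponent of a block triangular product is the largest exponent of its diagonal blocks [16]. Hence $\lambda(\mathfrak n)<0$.

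**(c) implies (a).** If $N$ is trivial, then $U$ is compact and Proposition 1 suffices. Otherwise put $\lambda=\lambda(\mathfrak n)<0$, and apply Proposition 1 with $\delta=1/4$ to fix $m$ and $\mathcal K$.

Fix $n$, take a copy $X'$ as in Lemma 4, and put $D_k=X_k^{-1}X_k'$. Since $X_n'$ is a randomized estimator, it is enough to show that $D_n$ is tight, uniformly in $n$.

As $U/N$ is compact, there is a compact set $C\ni I_d$ such that $D_k\in NC$ whenever the noise windows of both copies ending at $k$ belong to $\mathcal K$. We count time backwards from $n$. Call $j$ a *mark* if $j$ is a multiple of $m$, $j\le n-m$, and both windows ending at $n-j$ belong to $\mathcal K$. Also call $j=n$ a mark. Put

$$\ell_j=\log|F^{-1}\xi_{n-j}|+\log|F^{-1}\xi'_{n-j}|,\qquad \bar\ell=2\,\mathbb E\log|F^{-1}\xi_1|.$$

Let $\varepsilon,\delta>0$. There is $M\ge1$, independent of $n$, such that with probability at least $1-\delta$ the following hold for all $0\le j\le j'\le n$:

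$$\begin{aligned}
\sum_{j\le i<j'}\ell_i&\le\bar\ell\,(j'-j)+M+\varepsilon j',\\
\#\{\text{marks in }[j,j')\}&\ge\frac{j'-j}{2m}-M-\varepsilon j',\\
\big\|\alpha_n\cdots\alpha_{n-j+1}|_{\mathfrak n}\big\|&\le e^{M+(\lambda+\varepsilon)j}.
\end{aligned}\tag{10}$$

The first two bounds follow from the strong law, applied separately to the reversed i.i.d. noises of each copy. For the second, each copy has asymptotically at most a quarter of its windows outside $\mathcal K$. The third follows from the subadditive ergodic theorem, since reversing i.i.d. factors does not change the law of a product of given length. No independence between the copies is used.

Work on this event, with $\varepsilon\le1/(4m)$. The constants $k_1,k_2,k_3$ below do not depend on $n$, $M$ or $\varepsilon$. Let $j<j'$ be consecutive marks, or let $j=0$ and $j'$ be the first mark. The second bound gives $j'-j\le4m(1+M+\varepsilon j)$. The first then gives

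$$\sum_{j\le i<j'}\ell_i\le k_1(M+\varepsilon j).$$

At each mark write $D_{n-j}=u_jc_j$, with $u_j\in N$, $c_j\in C$, and $u_n=c_n=I_d$. For consecutive marks $j<j'$, let $T$ be the product of the $F^{-1}\xi_k$ over $n-j'<k\le n-j$, in increasing order of $k$, and define $T'$ likewise. Then $D_{n-j}=T^{-1}D_{n-j'}T'$, so

$$u_j=(T^{-1}u_{j'}T)\,w_j,\qquad w_j=T^{-1}c_{j'}T'c_j^{-1}\in N.$$

We have $\log|w_j|\le k_2(M+\varepsilon j)$. Since the logarithm is polynomial on $N$, this gives $\|\log w_j\|\le e^{k_3(M+\varepsilon j)}$.

Iterating, $D_n$ is an ordered product of the elements $\alpha_n\cdots\alpha_{n-j+1}(w_j)$ over the marks $j<n$, followed by one factor $g$ with $\log|g|\le k_2M$. The last factor comes from the interval between $0$ and the first mark. Using $|\exp v|\le e^{\|v\|}$ and the third bound in (10), we obtain

$$\log|D_n|\le k_2M+\sum_{j\ge0}\exp\big((1+k_3)M+(\lambda+(1+k_3)\varepsilon)j\big).$$

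Choose $\varepsilon$ so that $(1+k_3)\varepsilon<-\lambda$. The bound is then finite and independent of $n$. Since $G$ is closed, it confines $D_n$ to a compact subset of $G$. ∎

## Appendix C. Proof of Theorem 4

Put $\bar X_n=X_nU^\circ$ and $\bar{\mathcal G}_k=\sigma(\bar X_n:n\ge k)$. By Lemma 1, it is enough to prove $\mathcal H=\mathcal Y$.

*Step 1: the quotient.* The claim in Appendix B.2 used only that the increments are i.i.d. with a positive density. Apply it with the density $q_1$. For some $m_0$, the set of noise windows with $\Sigma_{m_0}=U$ has positive probability under this reference law. By the uniform lower bound on compact sets, it has probability at least some $c>0$ for every window of the actual system.

A window of length $m=im_0$ has stabilizer $U$ as soon as one of its $i$ independent subwindows does. This happens with probability at least $1-(1-c)^i$. For fixed $m$, the laws of the noise windows are relatively compact in total variation. The factor in front of $U$ in (8) is therefore tight, uniformly in the position of the window. So the quotient system admits a bounded error, and Lemma 4 gives

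$$\bigcap_k(\mathcal Y\vee\bar{\mathcal G}_k)=\mathcal Y. \tag{11}$$

*Step 2: the fibers.* Fix $k$. We show that

$$\bigcap_n(\bar{\mathcal G}_k\vee\mathcal G_n)=\bar{\mathcal G}_k. \tag{12}$$

The left side is the tail $\sigma$-field of the Markov chain $(b_n,X_n)_{n\ge k}$, where $b_n=(\bar X_k,\dots,\bar X_{n-1})$. A tail event $B$ gives Borel functions $h_n$ with values in $[0,1]$ such that $h_n(b_n,X_n)\to\mathbf 1_B$ almost surely and, for all $n,b,x$,

$$h_n(b,x)=\int h_{n+1}\big((b,\bar x),\Phi(x)z\big)\,q_{n+1}(z)\,dz.$$

Let $U_i$ be the connected normal subgroup with Lie algebra $\mathfrak u_i$. We prove by induction on $i$ that $h_n(b,xu)=h_n(b,x)$ for all $n,b,x$ and all $u\in U_i$. The case $i=0$ is trivial, and the case $i=s$ gives (12).

Fix $n,b,x$ and $v\in\mathfrak u_{i+1}$. Run the chain from $(b,x)$ and from $(b,x\exp v)$ at time $n$, with the same noises. The states at time $j$ are $(b_j,X_j)$ and $(b_j,X_j\exp v_j)$, where $v_j=\alpha_j\cdots\alpha_{n+1}v$. By hypothesis, $v_j$ is bounded modulo the ideal $\mathfrak u_i$. So $\exp v_j\in c_jU_i$, with $c_j$ in a fixed compact subset of $U^\circ$. Put

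$$\Delta_j(z)=h_{j+1}\big((b_j,\bar X_j),\Phi(X_j)z\big)-h_j(b_j,X_j).$$

By the induction hypothesis and left invariance,

$$h_j(b_j,X_j\exp v_j)-h_j(b_j,X_j)=\int\Delta_j(z)\,q_{j+1}\big(\Phi(c_j)^{-1}z\big)\,dz. \tag{13}$$

The martingale $h_j(b_j,X_j)$ is bounded, so $\sum_j\int\Delta_j^2q_{j+1}<\infty$ almost surely. Hence, almost surely, the bounded functions $\Delta_j$ tend to zero in Haar measure on each compact set. The translated densities in (13) lie in a relatively compact subset of $L^1$, so (13) tends to zero.

The two bounded martingales on the left of (13) thus have the same limit, and therefore the same initial value. This gives $h_n(b,x\exp v)=h_n(b,x)$. Exponentials generate $U_{i+1}$, so the induction is complete.

*Step 3: combining the two.* Put $\mathcal A=\sigma(Y_1,\dots,Y_{k-1},V_k,V_{k+1},\dots)$. Then $\mathcal Y\vee\bar{\mathcal G}_k=\mathcal A\vee\bar{\mathcal G}_k$.

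The conditional density of $X_k$ given $Y_1,\dots,Y_{k-1}$ is positive. The joint law of $\mathcal A$ and $\mathcal G_k$ is therefore equivalent to the product of its marginals. Under the product law, the independent field $\mathcal A$ can be taken out of a decreasing intersection of subfields of $\mathcal G_k$. The resulting identity depends only on null sets, so it also holds under $\mathbb P$. By (12),

$$\mathcal H\subset\bigcap_n(\mathcal A\vee\bar{\mathcal G}_k\vee\mathcal G_n)=\mathcal A\vee\bar{\mathcal G}_k=\mathcal Y\vee\bar{\mathcal G}_k.$$

This holds for every $k$, and (11) gives $\mathcal H=\mathcal Y$. ∎
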